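# WHICH LINEAR PROGRAMS ARE LINEAR FRACTIONAL PROGRAMS OVER A BOX?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Charnes and Cooper maximize a ratio of affine functions over a box by one sort and one scan. Their rule also solves every linear program over the image of a box under a linear fractional map with positive denominator. We determine which polytopes are such images. If a $d$-polytope with $m$ facets is one, then $m-d$ intervals suffice, and every improving edge path has fewer than $2(m-d)$ edges. For rational inequalities, we decide the question and construct a box in polynomial time, with $d$ part of the input. For $d\ge4$, the images of nondegenerate data are exactly the polytopes whose facets are projective images of zonotopes. Further examples are the regular dodecahedron and the regular 120-cell, which need exactly 9 and 116 intervals. We also give a 4-polytope which is not such an image although all its facets are.

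## I. Introduction:

Ratios under interval constraints arise whenever a weighted mean must be bounded and the weights are known only between limits. Examples are centroids with uncertain masses [3] and the expectile regions of statistics [7], [11]. Following the linear case [2], Charnes and Cooper [6] solved the problem explicitly for constraints $a\le Ax\le b$ with $A$ of full row rank. When the denominator is positive and the maximum is finite, a change of variables reduces it to

$$\max\ \frac{\alpha_0+\sum_j \alpha_j\xi_j}{\beta_0+\sum_j \beta_j\xi_j},\qquad \xi\in[0,1]^n,\quad \beta_0>0,\ \beta_j\ge0. \tag{1.1}$$

Variables with $\beta_j=0$ are fixed by the sign of $\alpha_j$. The others are sorted by decreasing $\alpha_j/\beta_j$, and the best initial segment is set equal to 1.

Now let $N:\mathbb R^n\to\mathbb R^d$ and $D:\mathbb R^n\to\mathbb R$ be affine, with $D>0$ on $[0,1]^n$, and put

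$$P=\{N(\xi)/D(\xi):\ \xi\in[0,1]^n\}. \tag{1.2}$$

We call $P$ a *box image*, and (1.2) a *representation* of $P$ with $n$ intervals. Every linear program over $P$ is an instance of (1.1), and takes $O(nd+n\log n)$ operations once (1.2) is known. Yet $P$ need not resemble a box, and its inequalities need not be in interval form. We therefore ask which polytopes are box images, and how one can tell from their inequalities.

For constant $D$ the box images are the zonotopes. These are the polytopes whose 2-faces are centrally symmetric; see [5] and [10]. For variable $D$ the closest work is that of Bern et al. [3], who treat a locus of centroids as a central projection of a zonotope and bound its number of faces. That paper, like [7] and [11], passes from the data to the set. We know of no earlier treatment of the converse problem for polytopes of general dimension.

Section II gives a finite criterion, and Section III uses it to bound edge paths. That bound makes the criterion testable in polynomial time in Section IV, even when $P$ has exponentially many vertices. Section V proves a projective counterpart of the theorem on centrally symmetric faces. Section VI supplies examples and shows the limits of that counterpart. Standard facts about polytopes are taken from [14].

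## II. The Criterion:

Of the three kinds of denominator in [6], only the positive kind raises a question. If $D$ is bisignant, then [6, Section II], applied to the coordinates of $N$, shows that the image is unbounded or a point.

Suppose instead that $D\ge0$ vanishes somewhere, and that the image of $\{D>0\}$ is nonempty and bounded. Then $N=0$ wherever $D=0$. Replacing some $\xi_j$ by $1-\xi_j$ gives $D(0)=0$, so $N/D$ is a weighted mean of at most $n$ fixed points. Every polytope arises in this way, but only with at least one interval for each vertex.

From now on $d\ge2$. After a translation,

$$P=\{p\in\mathbb R^d:\ y_i^Tp\le1,\ i=1,\dots,m\} \tag{2.1}$$

is a $d$-polytope with no redundant inequality. Its polar $K$ has vertices $y_1,\dots,y_m$. A vertex $v$ of $P$ corresponds to a facet $F_v$ of $K$, and an edge $uv$ to the ridge $F_u\cap F_v$. A 2-face corresponds to a $(d-3)$-face, which is empty if $d=2$.

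We regard $z=(N,D)\in\mathbb R^{d+1}$ as the affine function $z(y)=N^Ty-D$. Thus $\hat v=(v,1)$ is nonpositive on $K$ and vanishes there exactly on $F_v$. Write $(N(\xi),D(\xi))=g_0+\sum_j\xi_jg_j$, let $Z$ be the zonotope of these vectors, and put

$$f(y)=\max_{z\in Z}z(y)=g_0(y)+\sum_{j=1}^n g_j(y)^+,\qquad t^+=\max(t,0). \tag{2.2}$$

Each face of a box image is the image of a face of $Z$, and so is again a box image.

**Lemma 1:** *The vectors $g_0,\dots,g_n$ represent $P$ if and only if $f$ vanishes on $\partial K$ but not on all of $K$. In that case $f<0$ in the interior of $K$.*

*Proof.* We have $f(0)=-\min D$. When $D>0$, the set $\{f\le0\}$ is the polar of the image $Q$. If $Q=P$, it follows that $f(0)<0$ and that $f=0$ on $\partial K$.

Conversely, let $f$ vanish on $\partial K$ but not on all of $K$. Convexity makes $f$ negative inside $K$ and positive outside it. Hence $D>0$, and the convex set $Q$ has the same polar as $P$. Since $0$ is interior to $P$, this gives $Q=P$. ∎

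Call an affine function $g$ a *seam* if it takes both strict signs on $K$, but does not take both on any one facet of $K$. Its zero set is a special kind of split in the sense of [9].

We say that $g$ *carries* the edge $uv$ if it vanishes on $F_u\cap F_v$. Equivalently, $g$ lies in the span of $\hat u$ and $\hat v$. For $g=(N,D)$, this means that the line $uv$ passes through $N/D$, or is parallel to $N$ if $D=0$.

**Lemma 2:** *Let $g$ be a seam and $H=\{g=0\}$.*

*(a) The relative interior of each facet of $K$ lies strictly on one side of $H$. The seam carries an edge $uv$ exactly when $F_u$ and $F_v$ lie on opposite sides. If $F_u$ is on the positive side, then $g=\alpha\hat u-\beta\hat v$ with $\alpha,\beta>0$.*

*(b) The proper faces of $K\cap H$ are the faces of $K$ contained in $H$. In particular, $g$ carries some edge.*

*(c) If $g$ carries an edge of a 2-face of $P$, it carries exactly two edges of that face. They are disjoint, and they determine $g$ up to a scalar.*

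*Proof.* (a) Since $g$ changes sign on $K$, it does not vanish on a whole facet. This gives the first claim. If $F_u$ and $F_v$ are on opposite sides, $g$ vanishes on their intersection. Conversely, let $g=\alpha\hat u-\beta\hat v$. The change of sign on $K$ forces $\alpha\beta>0$. Inside $F_u$ the sign of $g$ is that of $\beta$, and inside $F_v$ it is that of $-\alpha$.

(b) A proper face of $K\cap H$ lies in a facet $F$ of $K$. As $H$ does not cross $F$, the set $F\cap H$ is a face of $K$, and so are its faces. The converse is immediate.

(c) By (b), the $(d-3)$-face dual to the given 2-face is a face of the $(d-1)$-polytope $K\cap H$. It therefore lies in exactly two facets of $K\cap H$, and these span $H$. If the two corresponding edges shared a vertex $v$, then $H$ would contain $F_v$. ∎

**Theorem 1:** *The polytope $P$ is a box image if and only if there are seams $g_1,\dots,g_n$, with $n\ge1$, and an affine function $g_0$ such that*

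$$g_0(y_i)+\sum_{j=1}^n g_j(y_i)^+=0,\qquad i=1,\dots,m. \tag{2.3}$$

*Any such solution represents $P$. The seams can be selected from the vectors of any given representation. Moreover, every box image has a solution with $n\le m-d$.*

*Proof.* In a representation, $f$ vanishes on each facet of $K$. A sum of convex functions is affine only if each summand is, so no $g_j$ with $j\ge1$ takes both signs on a facet. If $g_j$ is not a seam, then $g_j^+$ is affine on $K$ and can be absorbed in $g_0$. At least one seam remains, since $f$ is not affine on $K$.

Conversely, under (2.3) the function $f$ is affine on each facet and zero at its vertices. It is not affine on $K$, because $n\ge1$. Lemma 1 applies.

Finally, consider the vectors $(g_j(y_i)^+)_{i\le m}$ modulo the value vectors of affine functions. This quotient has dimension $m-d-1$, and (2.3) puts its origin in the convex hull of these vectors. By Carathéodory's theorem, $m-d$ of them suffice. Positive multiples of seams are seams, so the coefficients can be absorbed. ∎

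## III. Edge Paths:

Fix a solution of (2.3), and let $S(v)$ be the set of $j\ge1$ for which $F_v$ is on the positive side of $g_j$. The function $g_0+\sum_{j\in S(v)}g_j$ vanishes on $F_v$ and has positive last coordinate. It is therefore a positive multiple of $\hat v$. Hence $S(v)$ determines $v$, and by Lemma 2(a) every edge is carried by some $g_j$.

**Theorem 2:** *Let $P$ be a box image. For every linear fractional objective with positive denominator on $P$, every strictly improving edge path has at most $2(m-d)-1$ edges. The graph of $P$ has diameter at most $m-d$. Both bounds are attained for every $d$.*

*Proof.* Take $n\le m-d$. Write the objective as $R(p)=A(\hat p)/B(\hat p)$, with $A$ and $B$ linear and $\hat p=(p,1)$. Put $L_\tau=A-\tau B$.

Consider a step from $v$ to $u$ with $R(u)>R(v)=\tau$, so that $L_\tau(\hat u)>0=L_\tau(\hat v)$. By Lemma 2(a),

$$L_\tau(g_j)>0\ \text{ if } j \text{ enters } S,\qquad L_\tau(g_j)<0\ \text{ if } j \text{ leaves } S. \tag{3.1}$$

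The level $\tau$ increases along the path, and $L_\tau(g_j)$ is affine in $\tau$. Since entries and exits alternate, each index moves at most twice. Every step moves some index. If every index moved twice, the path would return to its start. Hence there are at most $2n-1$ steps.

For the diameter, cut $K$ by a generic plane through the relative interiors of $F_u$ and $F_v$. The vertices of the resulting polygon lie inside ridges, and hence on the seams $g_j$. Each seam contains at most two of them. One of the two ways round the polygon therefore crosses at most $n$ ridges, and gives an edge path from $u$ to $v$.

The cube $[0,1]^d$ has $m-d=d$ and diameter $d$. On it, take

$$R=\frac{\xi_1+\dots+\xi_{d-1}+3\xi_d}{1+\xi_1+\dots+\xi_d}.$$

Starting at $0$, raise $\xi_1,\dots,\xi_d$ in turn, and then lower $\xi_1,\dots,\xi_{d-1}$. This path improves $2d-1$ times. ∎

The count of crossings extends the one for linear objectives on zonotopes in [4]. For simple $P$, the diameter bound also follows from [1] and Example 2 below.

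## IV. Recognition:

Theorem 1 is not yet an algorithm, since the seams must be found without listing the edges of $P$. Theorem 2 allows a few simplex paths to find all of them.

**Theorem 3:** *Let a polytope be given by rational inequalities. In time polynomial in their binary length, one can decide whether it is a box image. If it is, one can construct a rational representation with at most $m-d$ intervals. The dimension is part of the input.*

*Proof.* By linear programming, pass to the affine hull and to the form (2.1). The case $d\le1$ is trivial.

**Step 1.** Find a vertex $v_0$. For each $i$, start at $v_0$ and follow edges that increase $y_i^Tp$ until $y_i^Tp=1$. Does some path reach $2(m-d)$ edges?

- If yes: stop. By Theorem 2, $P$ is not a box image.
- If no: let $E$ be the set of edges used.

**Step 2.** For each $uv\in E$, choose one 2-face containing it. For every other edge $u'v'$ of that face, compute a nonzero vector

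$$g\in\operatorname{span}(\hat u,\hat v)\cap\operatorname{span}(\hat u',\hat v'). \tag{4.1}$$

These are distinct planes in a 3-space, so $g$ is unique up to a scalar.

**Step 3.** Retain $g$ if it takes both signs among the $y_i$, and if facets $i$ and $k$ of $P$ are disjoint whenever $g(y_i)>0>g(y_k)$. This says exactly that $g$ is a seam. Call the retained vectors $h_1,\dots,h_r$.

**Step 4.** Is the following system solvable for $g_0$ and $w$?

$$g_0(y_i)+\sum_j w_jh_j(y_i)^+=0\quad(i\le m),\qquad \sum_jw_j=1,\qquad w\ge0. \tag{4.2}$$

- If no: $P$ is not a box image.
- If yes: eliminate $g_0$ and take a basic solution. It has at most $m-d$ positive weights. Output $g_0$ and the nonzero $w_jh_j$.

A positive answer is correct by Theorem 1. To justify a negative answer in Step 4, we show that every seam $g$ is a multiple of some $h_j$. Its sign is immaterial, since $g^+-(-g)^+$ is affine.

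Choose the sign so that $F_{v_0}$ is on the positive side, and take $k$ with $g(y_k)<0$. The $k$-th path ends at a vertex $v$ with $y_k\in F_v$, so $F_v$ is on the negative side. By Lemma 2(a), $g$ carries an edge of this path. By Lemma 2(c), it carries a second edge of the 2-face chosen in Step 2. Thus a multiple of $g$ occurs in (4.1).

It remains to count the work. We have $|E|\le2m^2$, and a 2-face has at most $m$ edges, so $r\le2m^3$.

To find an improving edge at a possibly degenerate vertex, normalize the tangent cone by making the slacks of the tight constraints sum to 1. An optimal vertex of this section gives the edge. To find a 2-face through an edge, descend from $P$, each time passing to a facet of the current face that contains the edge.

These operations, the tests in Step 3 and the system (4.2) all reduce to polynomial-time linear programming [8]. Every vector in (4.1) comes from four basic solutions of (2.1), so all numbers have polynomial length. ∎

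## V. A Local Characterization:

Call a polytope a *projective zonotope* if it has a representation in which $Z$ has the same dimension as the polytope. The map $(N,D)\mapsto N/D$ is then a bijection that preserves faces. The vertices of $Z$ have the form $t_v\hat v$ with $t_v>0$, and we call these multipliers a *flat lifting*. A flat lifting restricts to one on every face.

Call a representation of the $d$-polytope $P$ *nondegenerate* if no $d$-dimensional face of $Z$ has the origin in its affine hull. For fixed $g_1,\dots,g_n$, this excludes only finitely many hyperplanes of constant terms $g_0$.

**Theorem 4:** *Let $d\ge4$.*

*(a) If every 3-face of $P$ is a projective zonotope, then $P$ is a box image. If $P$ is also simple, it is itself a projective zonotope.*

*(b) $P$ has a nondegenerate representation if and only if all its facets are projective zonotopes.*

*Proof.* (a) We first glue the local liftings. This step follows the pattern of the classical lifting arguments for cell complexes [12].

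A flat lifting of a 2-face is a centrally symmetric polygon. Its centre lies in the span of $\hat u$ and $\hat v$ for every pair of opposite vertices $u,v$. Two such pairs determine the centre up to scale, and the centre determines all the multipliers. Thus each 2-face assigns a definite ratio $t_u/t_v$ to each of its edges.

Two 2-faces in a common 3-face assign the same ratio to a shared edge. The 2-faces and 3-faces through a given edge are the vertices and edges of a $(d-2)$-polytope, whose graph is connected. Hence the ratio depends only on the edge.

The product of the ratios around any 2-face is 1, and the 2-skeleton of $P$ is simply connected. We therefore obtain global multipliers $t_v>0$. With $z_v=t_v\hat v$, every 2-face lifts to a centrally symmetric polygon.

Next we find the seams. Let a *zone* be a class of edges under the equivalence generated by being opposite in a 2-face. Up to sign, $g=z_u-z_v$ is the same for all edges $uv$ of a zone. It is positive inside $F_u$ and negative inside $F_v$, so $H=\{g=0\}$ meets the interior of $K$. The ridges dual to the edges of the zone are facets of $K\cap H$.

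Each facet of such a ridge is dual to a 2-face through the corresponding edge. It therefore lies also in the ridge of the opposite edge. So the ridges of the zone are closed under adjacency among the facets of $K\cap H$. That adjacency graph is connected, and hence they are all the facets of $K\cap H$.

It follows that $H\cap\partial K$ is a union of ridges. Thus $g$ is a seam, and it carries exactly the edges of its zone.

Choose one such $g_j$ for each zone, and define $S(v)$ as in Section III. Consider an edge $uv$, named so that $g_j=z_u-z_v$. By Lemma 2(a), $S(u)$ is obtained from $S(v)$ by adding $j$. Consequently

$$g_0=z_v-\sum_{j\in S(v)}g_j \tag{5.1}$$

does not depend on $v$. On $F_v$ the function (2.2) equals $z_v$, which is zero there. Theorem 1 shows that $P$ is a box image.

Now let $P$ be simple. Let $W_v$ be the span of the $d$ lifted edge vectors at $v$. If $uv$ is an edge, any other edge at $u$ spans a 2-face with it. The lifting of that face is planar, so $W_u\subseteq W_v$. All the $W_v$ therefore coincide. They contain every $g_j$ with $j\ge1$, so $\dim Z=d$.

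(b) The facet $G_i$ of $P$ is the image of the face $Z_i=\{z\in Z:z(y_i)=0\}$. This face has dimension $d-1$ or $d$, and in the second case its affine hull contains the origin. So nondegeneracy makes each $G_i$ a projective zonotope.

Conversely, let all facets be projective zonotopes, and take the representation built in (a). Suppose a $d$-face of $Z$ has the origin in its affine hull. It is not $Z$ itself, since $\dim P=d$. Its hyperplane therefore supports the cone over $P$ along a facet, and the face is some $Z_i$.

The directions of $Z_i$ are spanned by the $g_j$, $j\ge1$, with $g_j(y_i)=0$. By Lemma 2(b), each such $g_j$ vanishes on a ridge through $y_i$. Hence it equals $\pm(z_u-z_v)$ for an edge $uv$ of $G_i$. A flat lifting of $G_i$ has the same edge ratios as $t$, and so is proportional to $t$ on $G_i$. These differences thus span only $d-1$ dimensions, a contradiction. ∎

## VI. Examples:

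**Example 1.** For $d\ge3$, take $N=(\xi_1-\xi_2,\ 2\xi_3-1,\dots,2\xi_{d+1}-1)$ and $D=1+\xi_1+\xi_2$. The image is

$$|p_1|\le\tfrac12,\qquad |p_1|+|p_k|\le1\quad(k=2,\dots,d). \tag{6.1}$$

Here $Z$ is a parallelepiped and the representation is nondegenerate, so every facet is a projective cube. Every 2-face is then a quadrilateral, and by Lemma 2(c) each edge is carried by only one seam, up to scale. Every representation must therefore use multiples of the same $d+1$ independent seams. Thus (6.1) is not a projective zonotope, and the second claim of Theorem 4(a) needs simplicity.

**Example 2.** *In a box image, facets that meet pairwise have a common point.* Indeed, no seam takes both signs on the corresponding $y_i$. So $f$ is affine on their convex hull and vanishes at their barycentre. By Lemma 1 the barycentre is on $\partial K$, and the $y_i$ lie in one facet of $K$. In particular, no 2-face of a box image is a triangle.

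*A product of two polytopes of positive dimension is a box image only if it is a zonotope.* Every edge of the product lies in a parallelogram 2-face. By Lemma 2, every seam carries two parallel edges, and so has last coordinate zero. Theorem 1 then gives a representation with constant $D$.

Thus the prism over a trapezoid that is not a parallelogram is not a box image. Its facets are quadrilaterals, and hence projective squares. Theorem 4(b) therefore fails for $d=3$.

**Example 3.** Suppose that $|y_i|>1$ for all $i$, and that $y_i^Ty_k\le1$ for $i\ne k$, with equality whenever facets $i$ and $k$ meet. Put $h_i(y)=y_i^Ty-1$. This function is positive at $y_i$ and negative at $0$. It is nonnegative on the facets of $K$ through $y_i$ and nonpositive on the others, so it is a seam.

With $w_i=1/(|y_i|^2-1)$, the sum $\sum_iw_ih_i^+$ equals 1 at every vertex of $K$. Theorem 1 gives

$$P=\left\{\frac{\sum_i\xi_iw_iy_i}{1+\sum_i\xi_iw_i}:\ \xi\in[0,1]^m\right\}. \tag{6.2}$$

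The hypotheses hold for every compact right-angled hyperbolic polytope, drawn in the Klein model with the origin inside it. This is because such a polytope is simple, and distinct outward facet normals $(y_i,1)$ have nonpositive Lorentz products, which vanish for adjacent facets [13].

They also hold for the regular dodecahedron and the regular 120-cell. One simply scales the normals so that adjacent ones have inner product 1.

*These two polytopes need exactly $m-d$ intervals, namely 9 and 116.* Any seam carries two disjoint edges $e,e'$ of a pentagonal 2-face. Some edge $e''$ of the pentagon meets both. Choose a facet $i$ that contains $e''$ but not the pentagon. Every facet containing $e$ or $e'$ differs from facet $i$ and meets it. Hence $h_i$ carries $e$ and $e'$, and the seam is a multiple of $h_i$.

In (2.3) we may therefore take all seams to be positive multiples of the $h_i$. The indices that occur are those at which $-g_0(y_i)>0$. Now $-g_0$ is a nonzero affine function which is nonnegative on the simplicial polytope $K$, so it vanishes at no more than $d$ vertices. Thus $n\ge m-d$.

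All other regular polytopes of dimension at least three, except the cubes, have triangular 2-faces. By Example 2 they are not box images.

**Example 4.** *There is a simple 4-polytope which is not a box image, although all its facets are.*

Let $\Omega$ consist of the 24 vectors $\pm e_i$ and $\frac12(\pm1,\pm1,\pm1,\pm1)$. Let $\Phi$ consist of the 24 roots $\pm e_i\pm e_j$, $i<j$. Then $\alpha^T\omega\in\{0,\pm1\}$ for $\alpha\in\Phi$ and $\omega\in\Omega$. The inequalities $\omega^Tp\le1$ define a 24-cell with vertex set $\Phi$. For numbers $3/2<r_\alpha<2$, put

$$P(r)=\{p:\ \omega^Tp\le1\ (\omega\in\Omega),\quad \alpha^Tp\le r_\alpha\ (\alpha\in\Phi)\}. \tag{6.3}$$

The new inequalities cut off the vertices by disjoint cuts. The facets are 24 cubes and 24 truncated octahedra. The vertices of $K$ are the $\omega$ and the $\alpha/r_\alpha$. Two of them share a facet of $K$ exactly when they are a pair $\omega,\omega'$ with $|\omega-\omega'|=1$, or a pair $\alpha/r_\alpha,\omega$ with $\alpha^T\omega=1$. In the second case $|\alpha-\omega|=1$.

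We claim that, up to scalars, the seams are the functions $\gamma^Ty$ and $\gamma^Ty-1$ with $\gamma\in\Phi$. The first kind cannot separate one of these pairs. Its values on $\Omega\cup\Phi$ are integers, so they would differ by at least 2 at two points a unit apart, whereas $|\gamma|=\sqrt2$. The second kind is positive at only one vertex of $K$, namely $\gamma/r_\gamma$, and vanishes at the vertices sharing a facet with it.

Conversely, the edges of the cubes are parallel to roots. By Lemma 2(c), a seam carrying one of them is of the first kind. Any other seam carries two of the original edges of a truncated triangle. Their lines meet at a root $\gamma$, so the seam is $\gamma^Ty-1$.

Write $W(y)=\sum w_\gamma|\gamma^Ty|$, summed over the twelve pairs $\pm\gamma$, with $w_\gamma\ge0$. By Theorem 1, $P(r)$ is a box image exactly when some nontrivial sum

$$W(y)+\sum_\gamma b_\gamma(\gamma^Ty-1)^+,\qquad b_\gamma\ge0,$$

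agrees with an affine function on the vertices of $K$. On $\Omega$ the second term vanishes and $W$ is even, so this affine function is a constant. The constant is positive, and we scale it to 1. Each $b_\alpha$ affects only the vertex $\alpha/r_\alpha$. The condition thus becomes

$$W=1\ \text{ on }\Omega,\qquad W(\alpha)\le r_\alpha\ \text{ for all }\alpha\in\Phi. \tag{6.4}$$

Take $\alpha_1=e_1-e_2$, $\alpha_2=e_2-e_3$, $\alpha_3=e_3-e_1$, and $\omega_1=\frac12(1,1,1,1)$, $\omega_2=\frac12(-1,-1,-1,1)$, $\omega_3=-e_4$. For every root $\gamma$,

$$\sum_{k=1}^3|\gamma^T\alpha_k|+\sum_{k=1}^3|\gamma^T\omega_k|=4.$$

The two sums are $4$ and $0$ if $\gamma$ is one of the $\pm\alpha_k$, and both are 2 otherwise. Each root is orthogonal to exactly half of $\Omega$, so averaging (6.4) over $\Omega$ gives $\sum w_\gamma=2$. Hence (6.4) forces

$$W(\alpha_1)+W(\alpha_2)+W(\alpha_3)=8-3=5. \tag{6.5}$$

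Set $r_\alpha=8/5$ at $\alpha_1,\alpha_2,\alpha_3$, and $r_\alpha=9/5$ elsewhere. Since $24/5<5$, this $P(r)$ is not a box image.

Its cubical facets are box images. The facet $\omega^Tp=1$ depends only on the $r_\alpha$ with $\alpha^T\omega=1$. Since $\alpha_1+\alpha_2+\alpha_3=0$, at most one $\alpha_k$ is among these roots. The facet is therefore also a facet of some $P(r')$ in which a single root has the value $8/5$ and all others have $9/5$.

Divide the twelve root pairs into the three orthogonal frames $\{e_i\pm e_j,\ e_k\pm e_l\}$, where $\{i,j,k,l\}=\{1,2,3,4\}$. Give weight $1/4$ to the pairs in the frame of the exceptional root, and $1/8$ to the others. Then $W=1$ on $\Omega$, while $W=3/2$ on that frame and $W=7/4$ on the other two. So (6.4) holds for $r'$. Thus $P(r')$ is a box image, and so is the facet.

## Conclusion:

The explicit solution of [6] applies to a class of linear programs that is larger than its interval format suggests. Membership in this class can be tested from the inequalities, and a single conversion then serves for all objectives.

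Three questions remain open here.

1. Theorem 3 achieves $n\le m-d$, but need not find the least $n$. We do not know the complexity of doing so.
2. We do not know whether Example 4 has analogues for $d\ge5$.
3. The dodecahedron and the 120-cell are simple box images which are not projective zonotopes, since they have pentagonal faces. We know no simple example of this kind for $d\ge5$.

## ADDENDUM

The table collects the answers for a $d$-polytope $P$ with $m$ facets, $d\ge2$.

| Denominator | Polytopes obtained | Intervals |
|---|---|---|
| Bisignant | none | – |
| Nonnegative, vanishing somewhere | all | at least one per vertex |
| Positive | those satisfying (2.3) | $m-d$ suffice |
| Positive, nondegenerate, $d\ge4$ | those whose facets are projective zonotopes | one per zone suffices |
| Constant | zonotopes (classical) | one per edge direction |

## BIBLIOGRAPHY

[1] Adiprasito, K. and B. Benedetti, "The Hirsch Conjecture Holds for Normal Flag Complexes," *Mathematics of Operations Research* 39, 2014.

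[2] Ben-Israel, A. and A. Charnes, "An Explicit Solution of a Special Class of Linear Programming Problems," *Operations Research* 16, 1968.

[3] Bern, M., D. Eppstein, L. Guibas, J. Hershberger, S. Suri and J. Wolter, "The Centroid of Points with Approximate Weights," *Algorithms – ESA '95*, Springer, 1995.

[4] Blanchard, M., J. A. De Loera and Q. Louveaux, "On the Length of Monotone Paths in Polyhedra," arXiv:2001.09575.

[5] Bolker, E. D., "A Class of Convex Bodies," *Transactions of the American Mathematical Society* 145, 1969.

[6] Charnes, A. and W. W. Cooper, "An Explicit General Solution in Linear Fractional Programming," Research Report CS 58, Center for Cybernetic Studies, University of Texas, 1971.

[7] Daouia, A. and D. Paindaveine, "From Halfspace M-depth to Multiple-output Expectile Regression," arXiv:1905.12718.

[8] Grötschel, M., L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

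[9] Herrmann, S. and M. Joswig, "Splitting Polytopes," *Münster Journal of Mathematics* 1, 2008.

[10] McMullen, P., "Polytopes with Centrally Symmetric Faces," *Israel Journal of Mathematics* 8, 1970.

[11] Molchanov, I. and R. Turin, "Convex Bodies Generated by Sublinear Expectations of Random Vectors," arXiv:2006.02186.

[12] Rybnikov, K., "Stresses and Liftings of Cell-Complexes," *Discrete and Computational Geometry* 21, 1999.

[13] Vinberg, E. B., "Hyperbolic Reflection Groups," *Russian Mathematical Surveys* 40, 1985.

[14] Ziegler, G. M., *Lectures on Polytopes*, Springer, 1995.
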